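# Optimal inspection plans for distribution estimation from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Event times in $(0,1]$ are monitored for $n$ subjects divided into $g$ equal cohorts. Each cohort is inspected at most $k\ge2$ times, on its own schedule, and only counts are kept. We determine how well the distribution function can be estimated when the schedules and the estimator are both chosen optimally. On a Sobolev ball of integer order $\beta\ge2$, the minimax mean integrated squared error has order $n^{-1}+\log^2n/(nk)+(gk)^{-2\beta}$. For schedules fixed in advance, its exact asymptotic excess over the risk of the empirical distribution function is found whenever $gk\gg n^{1/(2\beta+1)}$. Such schedules can match ungrouped data to first order if and only if $k\gg\log^2n$ and $gk\gg n^{1/(2\beta)}$. Without any smoothness, if $g\to\infty$ and $gk\gg\sqrt n$, the local minimax risk over all sequential plans has leading terms
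$$\frac1n\int F(1-F)+\frac{\log^2n}{4\pi^2n(k-1)}\Big(\int\sqrt{F'}\Big)^2,$$
and a two-stage plan attains it.

*MSC:* 62G05, 62K05, 62C20, 62N99.

*Keywords:* Cumulative distribution function, interval data, minimax risk, optimal design

## 1 Motivation

Emergence, failure and infection times are usually learned through periodic inspections, so the grouping of the data is partly chosen by the experimenter. In the wild oat experiment analysed by Reyes et al. (2019), seeds were sown in four cylinders, which were all inspected on the same twenty dates. Those authors proved that a kernel distribution estimator keeps its ungrouped asymptotic mean integrated squared error (MISE) if the intervals shrink fast enough. At the optimal bandwidth, their condition asks for $k\gg n^{5/9}$ inspections.

The underlying question is how much accuracy grouping must cost, and how many inspections make that cost disappear. The answer depends on the schedule as well as on the estimator, and nothing forces the cylinders to share a schedule. With $g$ separately scheduled cohorts, the model runs from classical grouped data ($g=1$) to interval-censored data with chosen inspection times ($g=n$). This paper finds the minimax rate throughout that range, and exact constants in a large part of it. With enough cohorts, the number of inspections needed for efficiency falls from a power of $n$ to just above $\log^2n$.

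Optimal grouping for parametric families goes back at least to Kulldorff (1961). Nonparametric work has mostly taken the inspection scheme as given. With one random inspection per subject, the MISE rate for smoothness $\beta$ is $n^{-2\beta/(2\beta+1)}$ (Brunel and Comte, 2009). With two inspections having a regular joint density that is positive on the diagonal, the pointwise rate for differentiable $F$ is $(n\log n)^{-1/3}$ (Groeneboom and Ketelaars, 2011). Chan et al. (2026) derive design guidelines from upper bounds when every cohort is inspected once.

The closest results come from other fields. Estimating a distribution function through dyadic intervals is standard for range queries (Cormode et al., 2019), and Dai et al. (2026) show that individual interval queries match exact observations up to logarithmic factors. Liu et al. (2026) obtain the order $\log^2n/n$ under local differential privacy. Their lower bound combines a bound on the trace of the Fisher information, of the kind developed by Barnes et al. (2020), with the van Trees and Cauchy–Schwarz inequalities. Our proof of the logarithmic term follows the same scheme. The factor $\pi^{-2}\log^2$ is also familiar from private continual counting (Henzinger et al., 2023). These works do not give the exact risk of inspection plans, the threshold for efficiency, or the effect of the number of cohorts.

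Section 2 introduces the model and Section 3 states the results. The optimal plans are built in Section 4, and Section 5 concludes. Proofs are collected in Appendices A to C.

## 2 Inspection plans for interval-grouped data

Let $X_1,\dots,X_n$ be independent with distribution function $F$, where $F(0)=0$ and $F(1)=1$. The subjects form $g$ cohorts of size $\nu=n/g$. Inspecting a cohort at age $t$ reveals how many of its members have $X_i\le t$. Each cohort is inspected at most $k\ge2$ times. Both $g$ and $k$ may depend on $n$.

In a *fixed plan*, all inspection times are nonrandom and chosen in advance. A *sequential plan* repeatedly selects a cohort and an age later than that cohort's previous inspections. It may use all the counts seen so far and an independent random seed. This includes monitoring the cohorts simultaneously or one after another. A *two-stage plan* runs a fixed plan on some pilot cohorts and then chooses a fixed plan for the others.

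Write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\operatorname{MISE}(\hat F,F)=\mathbb E_F\|\hat F-F\|^2$. The empirical distribution function of the ungrouped sample has MISE $\sigma^2(F)/n$, where
$$\sigma^2(F)=\int_0^1F(1-F).$$
For an interval $A$, $|A|$ is its length and $G(A)$ is the increment of a function $G$ over it.

Let $\mathcal F_1$ be the class of **all** distribution functions on $(0,1]$. For an integer $\beta\ge2$ and a fixed $Q>0$, let $\mathcal F_\beta$ consist of those satisfying
$$F(x)=x+\sum_{j\ge1}a_je_j(x),\qquad\sum_{j\ge1}(\pi j)^{2\beta}a_j^2\le Q,\qquad e_j(x)=\sqrt2\sin\pi jx.$$
Equivalently, $\|F^{(\beta)}\|^2\le Q$ and the derivatives of even order $2\le2i<\beta$ vanish at $0$ and $1$. Thus $\mathcal F_2$ is simply the class with $\int (f')^2\le Q$. For larger $\beta$, the boundary condition holds whenever $F$ has this smoothness on the whole line.

A cohort has at most $k-1$ *inner* intervals, that is, intervals between two consecutive inspections. Put
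$$K=g(k-1),\qquad\lambda_n=\frac{\log^2n}{4\pi^2\beta^2(k-1)},\qquad\mu_n=\frac{nQ}{(\pi K)^{2\beta}},\qquad\rho_n=\frac{1+\lambda_n}n,\tag{1}$$
with $Q=1$ when $\beta=1$.

## 3 Theoretical results

The first result holds for every number of cohorts and inspections.

**Theorem 3.1** *Let $\beta\ge2$. For all large $n$, uniformly in $g$ and $k\ge2$,*
$$\inf_{\text{plan},\,\hat F}\ \sup_{F\in\mathcal F_\beta}\operatorname{MISE}(\hat F,F)\asymp\frac1n+\frac{\log^2n}{nk}+\frac1{(gk)^{2\beta}},\tag{2}$$
*whether the infimum is over fixed or sequential plans. For $\beta=1$, (2) holds for sequential plans if $g\ge2$. It holds for fixed plans if its last term is replaced by $1/(gk)$.*

The exact constants require one of the following assumptions.

**Assumption 3.1** $gk/n^{1/(2\beta+1)}\to\infty$.

**Assumption 3.2** $g\to\infty$ *and* $\mu_n=o(1+\lambda_n)$.

Assumption 3.1 allows any of the three terms in (2) to dominate. It only requires the last of them to be smaller than the rate attainable with one inspection per subject. Assumption 3.2 makes that term negligible. It holds if $g\to\infty$ and $gk/n^{1/(2\beta)}\to\infty$. Both assumptions allow $k=2$.

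**Theorem 3.2** *Let $\beta\ge2$. Under Assumption 3.1,*
$$\inf_{\text{fixed plan},\,\hat F}\ \sup_{F\in\mathcal F_\beta}\big\{n\operatorname{MISE}(\hat F,F)-\sigma^2(F)\big\}=\mathcal E_n+o(1+\mathcal E_n),$$
*where*
$$\mathcal E_n=\min_{0<\alpha<1}\Big\{\frac{\lambda_n}\alpha+\frac{\mu_n}{(1-\alpha)^{2\beta}}\Big\}.\tag{3}$$
*The bound is attained by an estimator that is linear in the counts.*

**Corollary 3.1** *Let $\beta\ge2$. There are fixed plans and estimators with $n\operatorname{MISE}\le\sigma^2(F)+o(1)$ uniformly on $\mathcal F_\beta$ if and only if*
$$k/\log^2n\to\infty\qquad\text{and}\qquad gk/n^{1/(2\beta)}\to\infty.$$

Indeed, these two conditions are equivalent to $\mathcal E_n\to0$, and they imply Assumption 3.1. Conversely, efficiency forces $\mu_n=O(1)$ by (2), so Theorem 3.2 applies again.

**Remark 3.1** The two costs in (3) do not simply add. A share $\alpha$ of the intervals must have lengths spread over all scales, to control the variance. The others must be short, to resolve fine detail. The lower bound shows that, asymptotically, an interval cannot serve both purposes.

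The last result gives the cost at an individual distribution, and covers the case of no smoothness. If $f$ is the density of the absolutely continuous part of $F$, define
$$\operatorname{AMISE}(F)=\frac1n\Big\{\sigma^2(F)+\lambda_n\Big(\int_0^1\sqrt f\Big)^2\Big\}.\tag{4}$$

**Theorem 3.3** *Let $\beta\ge1$. For $F_0\in\mathcal F_\beta$, let $\mathcal B(F_0,\delta)=\{F\in\mathcal F_\beta:\|F-F_0\|\le\delta\}$.*

*(a) For any sequences $g$ and $k\ge2$, any sequential plans and estimators, and any $\delta>0$,*
$$\sup_{F\in\mathcal B(F_0,\delta)}\operatorname{MISE}(\hat F,F)\ge\operatorname{AMISE}(F_0)-o(\rho_n).$$

*(b) Under Assumption 3.2, there are two-stage plans and estimators, not depending on $F_0$, such that for every $F_0\in\mathcal F_\beta$ and every $\delta_n\to0$,*
$$\sup_{F\in\mathcal B(F_0,\delta_n)}\operatorname{MISE}(\hat F,F)\le\operatorname{AMISE}(F_0)+o(\rho_n).$$
*They also satisfy $n\operatorname{MISE}\le\sigma^2(F)+\lambda_n+o(1+\lambda_n)$ uniformly on $\mathcal F_\beta$.*

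**Remark 3.2** Take $F_0$ uniform in (a) and let $\delta\downarrow0$. Under Assumption 3.2, the minimax excess over sequential plans is then $\lambda_n+o(1+\lambda_n)$. In particular, for fixed $k\ge2$ and $g\gg\sqrt n/\log n$, the sequential minimax MISE over all distributions on $(0,1]$ is asymptotic to
$$\frac{\log^2n}{4\pi^2(k-1)\,n}.$$

## 4 Plans and estimators

The plans estimate $F$ without bias on a grid $0=x_0<\dots<x_N=1$, which may be far finer than any single schedule. Its cells $(x_s,x_{s+1}]$ have lengths $l_s$ and probabilities $p_s$. In this section $F\in\mathcal F_1$ is arbitrary, and all remainders are uniform in $F$.

### 4.1 Sweeps and dyadic refinement

Suppose that $g'$ cohorts, containing $n'=g'\nu$ subjects, may each use $h+1$ inspections, and that $N\le g'h$. A *sweep* divides the cells into $c=\lceil N/h\rceil$ runs of at most $h$ consecutive cells. It assigns $\lfloor g'/c\rfloor$ cohorts to each run and estimates $p_s$ by the observed proportion $\hat p_s$. The runs are independent and each involves at least $n'/(2c)$ subjects. Hence, for any weights $w_s$,
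$$\mathbb V\Big(\sum_sw_s\hat p_s\Big)\le\frac{2c}{n'}\sum_sw_s^2p_s.\tag{5}$$

Sweeping each dyadic level connects a coarse grid to a fine one.

**Lemma 4.1** *Let $N=2^dM$, $h\le M$ and $g'h\ge8N$. Put $s^-=2^d\lfloor s/2^d\rfloor$. There is a fixed plan with unbiased linear estimators of $F(x_s)-F(x_{s^-})$ whose variances, averaged over $0\le s<N$, are at most $4d^2/(hn')$.*

### 4.2 The cyclic plan

To obtain the exact constant, we use interval lengths that are nearly uniform on a logarithmic scale.

Consider a grid $0=z_0<\dots<z_M=1$, with $M$ a power of two, and put $L=\log M$. For a given subject, define $Y\in\{1,\dots,M\}$ by $z_{Y-1}<X\le z_Y$. Indices are read modulo $M$, so that consecutive cells form arcs of a circle. The plan is as follows.

1. Let $q$ be the largest power of two not exceeding $\max(1,k/\sqrt L)$, and let $r=k-q$.
2. List the lengths $\ell_i=\lfloor e^{i/L}\rfloor$, $0\le i<H=\lfloor L\log(M/k)\rfloor$, keeping repetitions.
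3. For each $u\in\{0,\dots,M-1\}$ and each listed length $\ell$, form a schedule. It has $q$ *regular* indices $u+iM/q$, $0\le i<q$, and $r$ further indices $u+i\ell$, $1\le i\le r$.
4. Give each of these $MH$ schedules to $\lfloor g/(MH)\rfloor$ cohorts.

The regular indices cut the circle into $q$ arcs, and $A^0$ denotes the one containing $Y$. Let $W$ be the fraction of regular indices $a\in\{0,\dots,M-1\}$ for which $Y\le a$. The indices $u,u+\ell,\dots,u+r\ell$ delimit $r$ arcs of $\ell$ cells each. Put $D=1$ if $Y$ lies in one of these arcs, and call that arc $A$. Otherwise put $D=0$.

Let $\omega=\exp(2\pi\sqrt{-1}/M)$, and let $|j|$ be the distance from $j$ to $M\mathbb Z$. For $1\le j<M$, let $Z_j(A)$ be the average of $\omega^{-jy}$ over $y\in A$, and define
$$c_j=\frac1{M(1-\omega^{-j})},\qquad s_j(\ell)=\frac{\sin^2(\pi j\ell/M)}{\ell^2\sin^2(\pi j/M)},\qquad I_j=\frac1H\sum_{i<H}\frac{r\ell_i}Ms_j(\ell_i).$$
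The estimator $\hat A_a$ of $F(z_a)$, $0\le a<M$, is the average over the subjects used of
$$\Delta(a)=\frac{2a-M+1}{2M}+W+\sum_{0<|j|\le q/2}c_j\omega^{ja}\frac{Z_j(A^0)}{s_j(M/q)}+D\sum_{|j|>q/2}c_j\omega^{ja}\frac{Z_j(A)}{I_j}.\tag{6}$$
It is real and linear in the counts. The weighting in the last sum is that of heteroscedastic deconvolution (Delaigle and Meister, 2008).

Let $\mathcal T$ be the set of positive continuous densities $\tau$ on $[0,1]$ with $\tau(0)=\tau(1)$, and write $T(x)=\int_0^x\tau$. Grids with $N$ cells *follow* $\tau$ if
$$\max_s\{T(x_{s+1})-T(x_s)\}\le(1+\eta_n)/N\tag{7}$$
for a given sequence $\eta_n\to0$. For fixed $\tau$, the remainders below are uniform over such grids.

**Lemma 4.2** *Suppose that $M\to\infty$, $2\le k=O(L^3)$, $ML^2=o(g)$, and the grid follows $\tau$. Then $\hat A_a$ is unbiased, and*
$$n\sum_{a<M}(z_{a+1}-z_a)\mathbb V(\hat A_a)\le\sigma^2(F)+\frac{L^2}{\pi^2(k-1)}\int\frac{dF}\tau+o\Big(1+\frac{L^2}k\Big).$$

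### 4.3 The combined plan

The cyclic plan needs more cohorts than grid points, so it is used only on a coarse grid. Dyadic refinement leads to an intermediate grid, and a final sweep leads to the finest one.

Call $N$ *admissible* if $N=bN'$, where $N'$ is a power of two and $b\asymp\log n$ is an integer. Any sequence growing at least like a power of $n$ can be approximated from below, with ratio tending to one, by admissible integers.

**Proposition 4.1** *Fix $\epsilon>0$ and $\tau\in\mathcal T$. Let $\alpha,\gamma\ge\epsilon$, possibly depending on $n$, satisfy $\alpha+\gamma+\epsilon\le1$. Let $N$ be admissible, with $\log N\asymp\log n$ and $N\le(1-\epsilon)\gamma K$. For any grid following $\tau$, there are a fixed plan, a divisor $M$ of $N'$, and unbiased linear estimators $\hat F_s=\hat A_{\lfloor sM/N\rfloor}+\hat B_s$ of $F(x_s)$, $0\le s<N$, such that*
$$\frac1N\sum_s\mathbb V(\hat B_s)=o(\rho_n),\tag{8}$$
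$$n\sum_sl_s\mathbb V(\hat A_{\lfloor sM/N\rfloor})\le\sigma^2(F)+\frac{\log^2N}{\pi^2\alpha(k-1)}\int\frac{dF}\tau+o(1+\lambda_n).\tag{9}$$

### 4.4 Pilot selection of the grid

A pilot has two uses. First, the integral in (9) is smallest when $\tau$ is proportional to $\sqrt f$, which is unknown. Second, a rough $F$ needs extra grid points where it rises quickly. Allocating points according to observed increments is a known device for monotone functions (Novak, 1992).

Let $g_1$ cohorts, containing $n_1$ subjects, sweep the uniform grid with $N_1\le g_1(k-1)$ cells. Put $\hat S=\max(1,\sum_i\hat p_i)$, and cut cell $i$ into $1+\lfloor N_1\hat p_i/\hat S\rfloor$ equal parts. The resulting *pilot grid* has at most $2N_1$ cells.

**Lemma 4.3** *Every refinement of the pilot grid satisfies*
$$\mathbb E\sum_sl_sp_s^2\le\frac4{N_1^2}+\frac8{n_1}\Big(\frac1{N_1}+\frac1{k-1}\Big).$$

## 5 Conclusions

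Grouping has two distinct costs. One is a loss of resolution, governed by the total number $gk$ of inspections. The other is a loss of information, governed by the number $k$ per cohort, and no sequential plan removes it. Suitably staggered schedules reduce the second cost to its minimum, of order $\log^2n/(nk)$.

The plans use the support and the order $\beta$, although the two-stage plan for $\beta=1$ is valid for every distribution. Cost is counted in inspections per cohort, and staggering increases the number of distinct dates. The remainder bounds decay only logarithmically, and no claim is made about small samples. When $\mu_n$ is not negligible, the exact constant has been found only for fixed plans and $\beta\ge2$.

## Appendix A. Proofs for Section 4

Throughout, $C$ denotes a constant that does not depend on $n$, $g$ or $k$.

**Proof of Lemma 4.1.** Level $j\in\{1,\dots,d\}$ has $2^jM$ cells, which form $m_j=\lceil2^jM/h\rceil\le2^{j+1}M/h$ runs. Give each run $\lceil g'/(2dm_j)\rceil$ cohorts. In total this uses at most $g'/2+4N/h\le g'$ cohorts. A level-$j$ cell of probability $p$ is then estimated with variance at most $4d\,2^jMp/(hn')$.

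The binary expansion of $s-s^-$ writes $F(x_s)-F(x_{s^-})$ as a sum of at most one cell probability from each level. A given level-$j$ cell is used for at most a fraction $1/(2^jM)$ of the indices $s$. The levels are independent, and each contributes at most $4d/(hn')$ to the average variance. ∎

**Proof of Lemma 4.2.** Note that $r\sim k-1$ and $L/q\le2L^{3/2}/k=o(L^2/k)$. Consider one subject whose schedule is drawn uniformly from the $MH$ schedules. The plan uses all schedules equally often, on $(1-o(1))n$ subjects. Therefore
$$\mathbb E\hat A_a=\mathbb E\Delta(a),\qquad n\mathbb V(\hat A_a)\le(1+o(1))\mathbb V(\Delta(a)).$$

*Unbiasedness.* Given $Y$ and $\ell$, the event $D=1$ has probability $r\ell/M$. On this event, the position of $Y$ within $A$ is uniform. Thus the variables $\zeta_j=DZ_j(A)\omega^{jY}$ have a joint law that does not depend on $Y$, and
$$\mathbb E\zeta_j=\mathbb E|\zeta_j|^2=I_j.$$
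Similarly, $\mathbb E[Z_j(A^0)\omega^{jY}\mid Y]=|Z_j(A^0)|^2=s_j(M/q)$. Also $\mathbb E[W\mid Y]=1-Y/M$, and $W$ is within $1/q$ of this value. Hence
$$\mathbb E[\Delta(a)\mid Y]=\frac{a-Y+(M+1)/2}M+\sum_{j=1}^{M-1}c_j\omega^{j(a-Y)}=\mathbf 1\{Y\le a\}.$$
The last equality holds because both sides have the same first differences in $a$ and the same average over $0\le a<M$. It follows that
$$\mathbb V(\Delta(a))=F(z_a)\{1-F(z_a)\}+\mathbb E\,\mathbb V(\Delta(a)\mid Y).\tag{A.1}$$
The weighted sum of the first terms is $\sigma^2(F)+o(1)$, since $F$ is monotone and the cells have length $O(1/M)$.

*Low frequencies.* We have $|c_j|\le1/(4|j|)$, and $s_j(M/q)^{-1}-1\le C|j|^2/q^2$ for $|j|\le q/2$. By Parseval's identity, the conditional variance of the first sum in (6), averaged over $a$, is $O(1/q)$. The same bound holds for $W$.

*High frequencies.* With $t_i=\pi|j|\ell_i/M$,
$$I_j\ge\frac r{\pi|j|H}\sum_i\frac{\sin^2t_i}{t_i}.$$
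Suppose that $kL\le|j|\le M/L$. On any compact subset of $(0,\infty)$, the $t_i$ agree, up to factors $1+o(1)$, with a geometric sequence of ratio $e^{1/L}$ that crosses the whole subset. Since $\int_0^\infty t^{-2}\sin^2t\,dt=\pi/2$ and $H\sim L^2$, Riemann sums give, uniformly in this range,
$$I_j\ge(1-o(1))\frac r{2L|j|}.\tag{A.2}$$

For arbitrary $j$, put $z=M/\{2\max(|j|,k)\}\ge1$. At least $L\log2-1$ of the listed lengths lie in $[z/4,z]$, and each of them has $s_j(\ell)\ge4/\pi^2$. Therefore
$$I_j^{-1}\le CL\max(|j|,k)/k\le CL|j|.\tag{A.3}$$

Put $\Xi_j=c_j\zeta_j/I_j$ for $|j|>q/2$, and $\Xi_j=0$ otherwise. The last term of (6) has conditional second moment $V(a-Y)$, where $V(t)=\mathbb E|\sum_j\Xi_j\omega^{jt}|^2$. In the range of (A.2), $|c_j|\sim1/(2\pi|j|)$. Using (A.3) elsewhere,
$$\frac1M\sum_tV(t)=\sum_{|j|>q/2}\frac{|c_j|^2}{I_j}\le(1+o(1))\frac{L^2}{\pi^2r}+O\Big(\frac{L\log L}k+\frac Lq\Big)=(1+o(1))\frac{L^2}{\pi^2(k-1)}.\tag{A.4}$$

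*Localization.* On $D=1$, $\zeta_j$ is the average of $\omega^{-jt}$ over $\ell$ consecutive integers $t$ that include $0$. Differentiating in $j$ and summing by parts gives $|\zeta_{j+1}-\zeta_j|\le CD/|j|$. Moreover, $\mathbb P(D=1)=O(1/L)$. The identity
$$\Big\|\frac x{\|x\|^2}-\frac y{\|y\|^2}\Big\|=\frac{\|x-y\|}{\|x\|\,\|y\|}$$
holds in any Hilbert space. Together with (A.3), it yields $\mathbb E|\zeta_{j+1}/I_{j+1}-\zeta_j/I_j|^2\le CL$.

Since $|c_{j+1}-c_j|\le C/|j|^2$, we get $\mathbb E|\Xi_{j+1}-\Xi_j|^2\le CL/|j|^2$ inside the high-frequency range. The two differences at its boundary have second moment $O(L/q)$. By Parseval's identity,
$$\frac1M\sum_t|1-\omega^t|^2V(t)=O(L/q)=o(L^2/k).\tag{A.5}$$

Let $w=1/(\tau\circ T^{-1})$, which is continuous on the circle. Summing (7) from either end gives $|T(z_a)-a/M|\le\eta_n$. Consequently,
$$z_{a+1}-z_a\le(1+o(1))\frac{w(a/M)}M,\qquad\mathbb E\,w(Y/M)=\int\frac{dF}\tau+o(1).$$
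For each $\delta>0$ we have $w(a/M)\le w(Y/M)+\delta+C_\delta|1-\omega^{a-Y}|^2$. So (A.4) and (A.5) imply
$$\sum_a(z_{a+1}-z_a)\mathbb EV(a-Y)\le\frac{L^2}{\pi^2(k-1)}\Big\{\int\frac{dF}\tau+o(1)\Big\}.$$
By Minkowski's inequality, the low-frequency terms add only $o(L^2/k)$. Substitution in (A.1) completes the proof. ∎

**Proof of Proposition 4.1.** A *share* $\theta$ of the experiment is defined as follows. If $k\le\log n$, it consists of $\lfloor\theta g\rfloor$ cohorts with all their inspections. Otherwise it consists of $\lfloor\theta k\rfloor$ inspections of every cohort. In the first case $g\to\infty$, because $K\ge N$. In either case, a share $\theta\ge\epsilon$ has $g'\asymp g$ cohorts and $k'\asymp k$ inspections, with $g'(k'-1)\sim\theta K$.

We use shares $\alpha$, $\epsilon$ and $\gamma$, and no independence between them is needed. The coarse and intermediate grids keep every $(N/M)$-th and every $b$-th grid point, respectively. Both follow $\tau$. Write $N'=2^dM$.

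Suppose first that $k\le\log^3n$. Choose $2^d\asymp\log^6n$, so that $M=O(g/\log^4n)$ and $\log M\sim\log N$. Lemma 4.2, applied to share $\alpha$, gives (9). When $k\le\log n$ it multiplies $\sigma^2(F)$ by $1/\alpha$, but this change is $o(\lambda_n)$. Apply Lemma 4.1 to the intermediate grid, with share $\epsilon$ and $h=k'-1$. Its condition holds because $N'=O(K/\log n)$, and the average variance is $O\{(\log\log n)^2/(nk)\}=o(\rho_n)$.

Suppose next that $k>\log^3n$. Let $M$ be the largest power of two with $M\le N'$ and $M<\lfloor\epsilon k\rfloor$. Use share $\alpha$ to inspect every cohort on the coarse grid, and let $\hat A_a$ be the pooled empirical distribution function. Then (9) holds because $M\to\infty$. If $d\ge1$, then $M\asymp k$. Lemma 4.1 with share $\epsilon$ and $h=M$ then gives average variance $O\{\log^2n/(nk)\}=o(1/n)$.

In both cases, use share $\gamma$ to sweep the full grid, which is possible because $N\le(1-\epsilon)\gamma K$. By (5), the increments from the preceding intermediate point to $x_s$ are estimated with average variance at most
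$$\frac Cn\Big(\frac1{N'}+\frac bk\Big)=o(\rho_n).$$
Taking $\hat B_s$ to be the sum of the two estimated increments proves (8). ∎

**Proof of Lemma 4.3.** Let $p_i>0$ be the probability of the $i$-th uniform cell, and let $m_i$ be its number of parts. In any refinement, this cell contributes at most $p_i^2/(N_1m_i)$. Now
$$\frac1{m_i}\le\frac{2\hat S}{N_1p_i}+\mathbf 1\{\hat p_i<p_i/2\}.$$
We have $\mathbb E\hat S\le2$. By (5) and Chebyshev's inequality, $\mathbb P(\hat p_i<p_i/2)\le8c/(n_1p_i)$, where $c\le1+N_1/(k-1)$. Summing over $i$ gives the result. ∎

## Appendix B. Upper bounds

### B.1 Interpolation

Let $\beta\ge2$ and $x_s=s/N$. For $y\in\mathbb R^{N-1}$, let $\mathcal Sy$ be the sine series that minimizes $\|G^{(\beta)}\|$ subject to $G(x_s)=y_s$. This is classical spline interpolation (see Pinkus, 1985). It is linear and satisfies
$$\|G-\mathcal SG\|\le(\pi N)^{-\beta}\|G^{(\beta)}\|,\qquad\|\mathcal Sy\|^2\le\frac1N\sum_sy_s^2.\tag{B.1}$$

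For the first bound, $R=G-\mathcal SG$ vanishes on the grid, and $\|R^{(\beta)}\|\le\|G^{(\beta)}\|$ by orthogonality. Wirtinger's inequality on each cell and Hölder's inequality for the coefficients give
$$\pi N\|R\|\le\|R'\|\le\|R\|^{1-1/\beta}\|R^{(\beta)}\|^{1/\beta}.$$
For the second bound, the $j$-th discrete sine coefficient of $y$ is a signed sum of the coefficients of $\mathcal Sy$ with indices $i\equiv\pm j\pmod{2N}$. The minimizer divides it among them in nonnegative proportions, proportional to $i^{-2\beta}$. This does not increase the sum of squares.

Given unbiased estimators $\hat F_s$ on the uniform grid, put $\hat F(x)=x+\mathcal S\big((\hat F_s-x_s)_s\big)(x)$. By (B.1), for $F\in\mathcal F_\beta$,
$$\operatorname{MISE}\le Q(\pi N)^{-2\beta}+\frac1N\sum_s\mathbb V(\hat F_s).\tag{B.2}$$
For $F\in\mathcal F_1$ and any grid, the step function equal to $\hat F_s$ on $[x_s,x_{s+1})$ satisfies
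$$\operatorname{MISE}\le\sum_sl_sp_s^2+\sum_sl_s\mathbb V(\hat F_s).\tag{B.3}$$

### B.2 Theorem 3.1

If $g<64$, take $N=k$ and inspect every cohort on the whole grid. Otherwise take $N=2^dk$, with $g/64<2^d\le g/32$. Inspect $\lfloor g/2\rfloor$ cohorts on the coarse grid of $M=k$ cells, and apply Lemma 4.1 to the others with $h=k-1$. In both cases $gk/64\le N\le gk$, and for any grid with $N$ cells,
$$\frac1N\sum_s\mathbb V(\hat F_s)\le C\Big(\frac1n+\frac{\log^2n}{nk}\Big).\tag{B.4}$$
On the uniform grid, (B.2) and (B.3) give the stated bounds for fixed plans.

For $\beta=1$ and $g\ge2$, reserve $g_1=\lfloor g/2\rfloor$ cohorts for the pilot, and define $N$ as above from the remaining cohorts. If $N<4$, then $gk$ is bounded and the bound is trivial. Otherwise take $N_1=\lfloor N/4\rfloor\le g_1(k-1)$, and refine the pilot grid to $N$ cells. All their lengths are $O(1/N)$. Conditioning on the pilot, (B.3), (B.4) and Lemma 4.3 give (2). ∎

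### B.3 Theorem 3.2

Let $\alpha^*$ attain the minimum in (3). For a small $\epsilon>0$, put
$$\alpha=\epsilon+(1-3\epsilon)\alpha^*,\qquad\gamma=\epsilon+(1-3\epsilon)(1-\alpha^*).$$
Choose an admissible $N$ asymptotic from below to $\min\{(1-\epsilon)\gamma K,\ n^{1/(2\beta)}\log n\}$. By Assumption 3.1, $\log N\asymp\log n$. Proposition 4.1 with $\tau=1$, Minkowski's inequality and (B.2) give
$$n\operatorname{MISE}-\sigma^2(F)\le\frac{\lambda_n}\alpha+\frac{\mu_n}{\{(1-\epsilon)\gamma\}^{2\beta}}+o(1+\mathcal E_n)\le(1+C\epsilon)\mathcal E_n+o(1+\mathcal E_n),$$
where $C$ depends only on $\beta$. Now let $\epsilon\to0$ slowly. ∎

### B.4 Theorem 3.3(b)

Let $\tau_1=1,\tau_2,\dots$ be dense in $\mathcal T$ for the uniform norm. Fix an integer $J$ and a small $\epsilon>0$. By Assumption 3.2, we can choose $N_1$ and an admissible $N$ with
$$N_1^{-2\beta}=o(\rho_n),\qquad N_1=o(N),\qquad N=o(K),\qquad\log N\sim\frac{\log n}{2\beta}.$$

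Run the pilot on $\lfloor\epsilon g\rfloor$ cohorts. By (5), $\sum_i\hat p_i/\tau_j(i/N_1)$ estimates $\int dF/\tau_j$ with mean absolute error tending to zero uniformly in $F$. Select the $\tau_j$, $j\le J$, with the smallest estimate, and call it $\tau$. Then
$$\mathbb E\int\frac{dF}\tau\le\min_{j\le J}\int\frac{dF}{\tau_j}+o(1).$$
Conditionally on the pilot, apply Proposition 4.1 to the remaining cohorts, with $\gamma=\epsilon$ and $\alpha=1-2\epsilon$. The grid and the interpolation depend on $\beta$.

If $\beta=1$, merge the pilot grid with the points $T^{-1}\{i/(N-2N_1)\}$, and add points until there are $N$ cells. This grid follows $\tau$. Use the step estimator. Its squared bias has expectation $o(\rho_n)$ by Lemma 4.3, since $1/k=o(\lambda_n)$.

If $\beta\ge2$, take $x_s=T^{-1}(s/N)$. On $[x_s,x_{s+1})$, use the polynomial of degree less than $\beta$ that interpolates the estimates at $\beta$ consecutive indices. Choose these indices to include $s$ and to share the value of $\lfloor sM/N\rfloor$, which is possible because $N/M\to\infty$. The cell lengths are comparable, so the Lagrange polynomials are uniformly bounded. Taylor's formula with integral remainder bounds the integrated squared bias by $CQN^{-2\beta}=o(\rho_n)$. Interpolation reproduces the locally constant part $\hat A$, and the interpolated $\hat B$ has integrated variance $o(\rho_n)$ by (8).

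In both cases, uniformly on $\mathcal F_\beta$,
$$n\operatorname{MISE}\le(1+C\epsilon)\Big\{\sigma^2(F)+\lambda_n\min_{j\le J}\int\frac{dF}{\tau_j}\Big\}+o(1+\lambda_n),$$
with $C$ absolute. Let $J\to\infty$ and $\epsilon\to0$ slowly. The choice $j=1$ gives the uniform statement.

The functionals $\sigma^2(F)$ and $\int dF/\tau_j$ are continuous under $L^2$ convergence of distribution functions. It remains to check that $\inf_{\tau\in\mathcal T}\int dF_0/\tau\le(\int\sqrt{f_0})^2$. Let $u_R=\min\{R,\max(\sqrt{f_0},1/R)\}$, redefined as $R$ on a Lebesgue null set carrying the singular part of $F_0$. As $R\to\infty$,
$$\int u_R\,dx\to\int\sqrt{f_0},\qquad\int\frac{dF_0}{u_R}\le\int\sqrt{f_0}+\frac1R.$$
Approximate $u_R$ in $L^1(dx+dF_0)$ by continuous functions on the circle with the same bounds, and normalize them to be densities. ∎

## Appendix C. Lower bounds

### C.1 Information in a sequential plan

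All the bounds below are Bayes bounds, so we may condition on the random seed. We may also reveal the status of each individual at every inspection of its cohort. Let $A_i$ be the resulting interval known to contain $X_i$. The samples producing a given record form the box $\prod_iA_i$, so the likelihood is $\prod_iF(A_i)$. There are finitely many records.

Fix all observations except $X_i$, and run the plan as though subject $i$ never had its event. The inspection times of its cohort define a partition $\mathcal P_i$ of $(0,1]$ into at most $k+1$ intervals. The actual run agrees with this one until the event is detected, and later inspections of that cohort say nothing more about $X_i$. Thus $A_i$ is the member of $\mathcal P_i$ that contains $X_i$.

Let $F$ have a positive density $f$, and perturb it in a direction $\psi$ with $\psi(0)=\psi(1)=0$. The score is $\sum_iU_i$, where
$$U_i=\frac{\psi(A_i)}{F(A_i)}=\mathbb E\Big[\frac{\psi'}f(X_i)\,\Big|\,\text{record}\Big].$$
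Given the other observations, $U_i$ has mean $\sum_{A\in\mathcal P_i}\psi(A)=0$. Hence $\mathbb EU_iU_{i'}=\mathbb E[U_i(\psi'/f)(X_{i'})]=0$ for $i\ne i'$. The Fisher information is therefore
$$\mathcal I(\psi)=\sum_{i=1}^n\mathbb E\sum_{A\in\mathcal P_i}\frac{\psi(A)^2}{F(A)}\le n\int\frac{(\psi')^2}f.\tag{C.1}$$

We use the van Trees inequality in the following form (Gill and Levit, 1995). Let the parameter $\theta$ of a smooth model with information $\mathcal I$ have prior density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$. Then any estimator of $c+d\theta$ has Bayes mean squared error at least $d^2/(\mathbb E\mathcal I+\pi^2/a^2)$.

### C.2 Theorem 3.3(a)

*Reduction.* Convolve the even periodic extension of $dF_0$ with a Fejér kernel, and mix the result with a small amount of the uniform law. This approximates $F_0$ in $L^2$ and, by concavity, does not decrease $\int\sqrt{f_0}$. We may therefore assume that $f_0$ is a positive cosine polynomial, with $\|F_0^{(\beta)}\|^2<Q$ if $\beta\ge2$.

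*The prior.* Fix $\epsilon\in(0,1/4)$, an integer $S$, and a smooth function $\chi$ with compact support in $(0,1)$ and $0\le\chi\le\sqrt{f_0}$. Put
$$J=\lceil\log n\rceil,\qquad m=\lfloor n^{(1-2\epsilon)/(2\beta)}\rfloor,\qquad a^2=mn^{\epsilon-1}.$$
Let $\phi_j(x)=\int_x^1e_j$ and $v_j=\mathbb V_{F_0}\{\phi_j(X)\}$. By Parseval's identity, $\sum_jv_j=\sigma^2(F_0)$. Define
$$\psi_j(x)=\int_0^x\{\phi_j-\mathbb E_{F_0}\phi_j(X)\}f_0\quad(j\le S),\qquad\psi_j=\frac{\chi e_j}{\pi j}\quad(J<j\le m).$$
Then $d_j=\langle\psi_j,e_j\rangle$ equals $v_j$ in the first range. It equals $(\int\chi+o(1))/(\pi j)$ uniformly in the second.

Let $F=F_0+\sum_j\theta_j\psi_j$, where the $\theta_j$ are independent with the above prior. Consider the events
$$E=\Big\{\Big\|\sum_i\theta_i\psi_i'\Big\|_\infty\le\frac2{\log n}\Big\},\qquad E_j=\Big\{\Big\|\sum_{i\ne j}\theta_i\psi_i'\Big\|_\infty\le\frac1{\log n}\Big\}.$$
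The $\psi_i'$ are uniformly bounded, so $E_j\subset E$ for large $n$. Since $a\sqrt m\le n^{-\epsilon/2}$, Hoeffding's inequality on a grid of mesh $n^{-2}$ gives $\min_j\mathbb P(E_j)\to1$.

If $\beta\ge2$, these events are certain for large $n$, because $ma\le n^{-\epsilon/2}$. In that case we also have $\|\sum_j\theta_j\psi_j^{(\beta)}\|^2\le Cm^{2\beta-1}a^2\le Cn^{-\epsilon}$. Thus, for every $\beta\ge1$, on $E$ we have $F\in\mathcal B(F_0,\delta)$ and $f/f_0\to1$ uniformly.

The event $E_j$ does not involve $\theta_j$. Apply the van Trees inequality conditionally on the other coordinates, and then the Cauchy–Schwarz inequality. This gives
$$R_j:=\mathbb E\big[\mathbf 1_E\langle\hat F-F,e_j\rangle^2\big]\ge\frac{(1-o(1))\,d_j^2}{\mathbb E[\mathbf 1_E\mathcal I(\psi_j)]+\pi^2/a^2}.\tag{C.2}$$

*The first range.* For $j\le S$, (C.1) gives $\mathcal I(\psi_j)\le(1+o(1))nv_j$ on $E$. Since $a^{-2}=o(n)$,
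$$n\sum_{j\le S}R_j\ge\sum_{j\le S}v_j-o(1).\tag{C.3}$$

*The second range.* Here $\psi_j'=\chi\sqrt2\cos\pi jx+\chi'e_j/(\pi j)$. Bessel's inequality yields
$$\Big\{\sum_{J<j\le m}\psi_j(A)^2\Big\}^{1/2}\le F_0(A)^{1/2}+C|A|J^{-1/2}.$$
Also $|\psi_j(A)|\le C|A|$ and $\sum_{J<j\le m}\psi_j(t)^2\le C\chi(t)^2/J$. Consequently, on $E$,
$$\sum_{J<j\le m}\frac{\psi_j(A)^2}{F(A)}\le\begin{cases}\min\{1+o(1),\,Cm|A|\}&\text{for every interval }A,\\ C/J&\text{if }A\text{ has endpoint }0\text{ or }1.\end{cases}\tag{C.4}$$

Each $\mathcal P_i$ has at most $k-1$ inner intervals. By (C.1), the total information in these directions is at most $(1+o(1))n(k-1)$. The total prior information is at most $\pi^2n^{1-\epsilon}$. Summing (C.2) with the Cauchy–Schwarz inequality gives
$$n\sum_{J<j\le m}R_j\ge(1-o(1))\frac{(\sum_{J<j\le m}d_j)^2}{k-1}=\Big\{(1-2\epsilon)^2\Big(\int\chi\Big)^2-o(1)\Big\}\lambda_n.\tag{C.5}$$

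By Bessel's inequality, $\sum_jR_j$ is at most the supremum of the MISE over $\mathcal B(F_0,\delta)$. Add (C.3) and (C.5). Then let $S\to\infty$, $\epsilon\to0$ and $\int\chi\to\int\sqrt{f_0}$. ∎

### C.3 Theorem 3.2

Use the construction of Section C.2 with $F_0$ uniform, $\int\chi\ge1-\epsilon$ and $\sum_{j\le S}v_j\ge1/6-\epsilon$. Given a fixed plan, call an inner interval *short* if its length is at most
$$\ell_*=k\mu_n\log n/K,$$
and *long* otherwise. Counting intervals separately in each cohort, write the number of short ones as $(1-\alpha)K$. There are then at most $\alpha K$ long ones. We distinguish two cases.

(i) If $k\mu_n\le\log^3n$, then $K\ge n^{1/(2\beta)-o(1)}$. Hence $m=o(K)$ and $m\ell_*\to0$. Keep all the directions $\psi_j$.

(ii) If $k\mu_n>\log^3n$, then $\lambda_n=o(\mu_n)$ and $\mathcal E_n\sim\mu_n$. Keep only the directions with $j\le S$.

*Directions invisible to the short intervals.* Put $P=\lceil\epsilon K\rceil$ and $N=(1-\alpha)K+2P$. Consider the span of
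$$\sin\{\pi j(x-\epsilon)/(1-2\epsilon)\},\qquad1\le j\le N,$$
on $[\epsilon,1-\epsilon]$, extended by zero. Impose the following linear conditions on a member $u$ of this space:

- its derivatives of order less than $\beta$ vanish at $\epsilon$ and $1-\epsilon$;
- it is orthogonal to $e_j$ for every retained index $j$;
- $u(A)=0$ for every short interval $A$.

There are at most $(1-\alpha)K+o(K)$ conditions. For large $n$ we can therefore choose orthonormal solutions $u_1,\dots,u_P$. They satisfy $\sum_iu_i(t)^2\le CN$ for all $t$.

Add to the prior the function $G=\kappa\sum_i\xi_iu_i$, where the $\xi_i$ are independent fair signs and
$$P\kappa^2=(1-\epsilon)Q\Big(\frac{1-2\epsilon}{\pi N}\Big)^{2\beta}.$$
Then $\|G^{(\beta)}\|^2\le(1-\epsilon)Q$ and $\|G'\|_\infty\le CN^{3/2-\beta}\to0$. For large $n$ the entire prior is thus supported in $\mathcal F_\beta$. On its support, $f\to1$ and $\sigma^2(F)\to1/6$ uniformly.

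Let $\mathrm{KL}_i$ be the Kullback–Leibler divergence between the laws of the data before and after flipping $\xi_i$. Bounding it by the chi-squared divergence for each subject gives
$$\mathrm{KL}_i\le8\nu\kappa^2\sum_A\frac{u_i(A)^2}{|A|},$$
where the sum is over all intervals of all cohorts. Short intervals contribute nothing. An interval with endpoint $0$ or $1$ contributes only if its length is at least $\epsilon$. Since $P\asymp N\asymp K$ and $\kappa^2\asymp K^{-2\beta-1}$,
$$\frac1P\sum_i\mathrm{KL}_i\le C\nu\kappa^2\Big(\frac K{\ell_*}+g\Big)\le\frac C{\log n}+\frac{Cn}{K^{2\beta+1}}\to0,$$
by Assumption 3.1.

Flipping $\xi_i$ changes $\langle F,u_i\rangle$ by $2\kappa$. By the two-point bound and Pinsker's inequality, the Bayes risk for this coefficient is at least $\kappa^2(1-\mathbb E\sqrt{\mathrm{KL}_i})$. Therefore
$$n\sum_i\mathbb E\langle\hat F-F,u_i\rangle^2\ge(1-o(1))nP\kappa^2\ge\frac{(1-C_\beta\epsilon)\,\mu_n}{(1-\alpha+3\epsilon)^{2\beta}},\tag{C.6}$$
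where $C_\beta$ denotes a constant depending only on $\beta$.

*The remaining directions.* The bounds (C.2) to (C.4) hold conditionally on the signs. In case (i), (C.4) shows that each short interval contributes only $o(1)$. The total information in the second range is then at most $(\alpha+o(1))n(k-1)$, and (C.5) improves to
$$n\sum_{J<j\le m}R_j\ge\frac{(1-C_\beta\epsilon)\,\lambda_n}{\alpha+\epsilon}.\tag{C.7}$$
Since $(\alpha+\epsilon)+(1-\alpha+3\epsilon)=1+4\epsilon$, the right sides of (C.6) and (C.7) add up to at least $(1-C_\beta\epsilon)\mathcal E_n$. In case (ii), (C.6) alone gives this bound.

The retained $e_j$ and the $u_i$ together form an orthonormal system, so (C.3) can be added to these bounds. Uniformly over fixed plans and estimators,
$$\sup_{F\in\mathcal F_\beta}\{n\operatorname{MISE}-\sigma^2(F)\}\ge(1-C_\beta\epsilon)\mathcal E_n-\epsilon-o(1).$$
Letting $\epsilon\to0$ completes the proof. ∎

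### C.4 Theorem 3.1

Theorem 3.3(a) at the uniform law holds for all sequences $g$ and $k$. It therefore gives the first two terms of (2), uniformly in $g$ and $k$.

For the third term, divide $[0,1]$ into $2gk$ equal cells. To the uniform distribution function add, inside each cell, a smooth bump of height $c(gk)^{-\beta}$ with an independent fair sign. For small $c$, all the resulting functions lie in $\mathcal F_\beta$. The likelihood involves $F$ only at the inspection times, and at least half of the cells contain none of these in their interior. The signs in those cells remain fair given the record. The Bayes risk of any sequential plan is thus at least a constant multiple of $(gk)^{-2\beta}$.

Finally, a fixed plan leaves an open interval of length at least $1/(gk+1)$ without inspections. Point masses at its two trisection points produce identical data, and their distribution functions have squared distance at least $1/\{3(gk+1)\}$. This gives the term $1/(gk)$ for $\mathcal F_1$. ∎
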